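# Slow Relaxation of Fast Modes under a Sharp Cutoff in the Double-Well $\varphi^4$ Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wavelet conditional renormalization group samples a field from coarse to fine scales. Its efficiency rests on the premise that, once the slow modes are fixed, the fast modes relax in a time independent of the system size $L$. We prove that this premise fails for Wilson's sharp cutoff (Shannon wavelets) in the lattice model with one-site potential $\varphi^4-a\varphi^2$, $a>0$, and nearest-neighbor coupling $\beta\ge0$. The result holds in every dimension and at every fixed scale, assuming $\beta<2a$ at the finest one. For a typical coarse field, the conditional Langevin and Metropolis dynamics have a relaxation time of at least $L^z$, with $z>0$. This covers the two-dimensional critical model on which the method was tested, and also independent sites. The worst coarse fields give at least $e^{cL}$. For Daubechies wavelets with a large number $q$ of vanishing moments, the typical relaxation time is at least $\exp(c\min\{q^{1/3},\log L\})$. The cause is a rare one-dimensional pattern, built on the zeros of a band-limited function, whose energy barrier is proportional to its length. The constants are not computed, and short filters such as $q=4$ are not covered.

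## I. Introduction

The renormalization group (RG) treats a critical system by separating its slow modes from its fast ones. Marchand, Ozawa, Biroli and Mallat [1] turned this idea into an estimation and sampling method, the Wavelet Conditional Renormalization Group (WC-RG). At each scale $2^j$, it draws a wavelet field $\bar\varphi_j$ conditionally on the coarse field $\varphi_j$. With Shannon wavelets, this is the sharp momentum shell decomposition of Wilson [2].

Theorem IV.1 of Ref. [1] shows that, for a power-law spectrum, the covariance of $\bar\varphi_j$ is well conditioned if the wavelet is sufficiently localized in frequency. Relying on dynamical RG [3], its authors then argue that in the $\varphi^4$ model the conditional dynamics decorrelates in a time of order one, for a typical coarse field. They leave a proof as an open problem.

Later work supports this picture. Guth, Lempereur, Bruna and Mallat [4] prove fast sampling when the conditional probabilities are strongly log-concave. For $\varphi^4$, where the wavelet conditional energies are not convex, Lempereur and Mallat [5] find numerical evidence that the log-Sobolev constants remain bounded. Bandini, Biroli, Charbonneau and Gambassi [6] measure bounded autocorrelation times in a frustrated version of the model.

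This work shows that the covariance bound cannot be upgraded to a bound on relaxation times, even for the model simulated in Ref. [1]. With a sharp cutoff, the relaxation time grows at least like a power of $L$. Within the Daubechies family, our lower bound increases with the number of vanishing moments.

The closest earlier results concern RG pathologies. Fixing a special coarse configuration can induce a phase transition of the remaining degrees of freedom [7, 8]. Van Enter and Fernández [9] exhibited this for a smooth momentum cutoff in the low-temperature Ising model, using stripes at the cutoff wave-number, and conjectured that the critical region is not safe either. Our result is dynamical and quantitative. It concerns typical coarse fields and does not require a low temperature.

The passage from rare regions to slow relaxation is borrowed from the theory of Griffiths phases. In short-range disordered magnets with $d\ge2$, barriers scale like a surface, and averaged autocorrelations decay like $\exp(-(\log t)^{d/(d-1)})$, up to constants in the exponent [10, 11]. Power laws arise when barriers scale like the volume of the rare region [12]. We show that a sharp cutoff produces such barriers in a model without disorder.

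### A. A Brief Description of the Mechanism

A function with frequencies below $\kappa$ has, on average, at most one zero every $\pi/\kappa$ sites. A function with frequencies above $\kappa$ needs a support of at least this density. At the common density, one can nearly fit together a slow field $H$ which vanishes on a set $S$ and a fast mode $u\approx1/H'$ which lives on $S$.

Suppose that, along a segment of length of order $\ell$, the coarse field looks like the response to a large multiple of $H$. The quartic potential is then stiff away from $S$, whereas the sites of $S$ remain in their double wells. Since the coarse field is fixed, these sites can only move together, along $u$. Their barriers add up to $c\ell$. The pattern is one-dimensional, so its probability is $e^{-C\ell}$ in any dimension. A typical field thus contains one with $\ell\asymp\log L$, which gives a power law.

To construct $H$ and $u$ we combine Lagrange interpolation for sine-type functions [13] with the error feedback of sigma-delta quantization [14], which moves the zeros to lattice sites.

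Section II defines the model, and Section III states the results. Section IV constructs the slow regions. Section V discusses the scope of the results. The remaining proofs are in the appendices.

## II. Wavelet Conditionals of the $\varphi^4$ Model

### A. The model

We consider real fields on $(\mathbb Z/L\mathbb Z)^d$, where $d\ge1$ and $L$ is a power of two. Their law $\mathbb P$ has a density proportional to $e^{-E}$, with

$$E(\varphi)=\sum_i(\varphi_i^4-a\varphi_i^2)-\beta\sum_{i\sim i'}\varphi_i\varphi_{i'}. \tag{1}$$

The second sum runs over edges. Expanding the Laplacian shows that the model of Ref. [1] is the case $d=2$, $a=1$. Its critical point is numerically located at $\beta_c\simeq0.68$. We fix a scale index $j\ge1$ and, unless stated otherwise, assume

$$a>0,\qquad\beta\ge0,\qquad\beta<2a\ \text{ if }j=1. \tag{2}$$

### B. Wavelets

We use real, separable, orthogonal wavelets. Let $G$ be the one-dimensional low-pass filter and $\mu(k)=|\widehat G(k)|^2/2$, so that $\mu(k)+\mu(k+\pi)=1$. We consider two families and attach to each filter a *frequency resolution* $N$.

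- **Band-limited filters** satisfy $\mu(k)=0$ for $\pi/2+\Delta<|k|\le\pi$. We set $N=1/\Delta$. The Shannon filter has $N=\infty$, whatever the convention at $k=\pm\pi/2$.
- **Daubechies filters** with $q$ vanishing moments [15] have $2q$ coefficients, and
$$\mu(k)=\cos^{2q}(k/2)\sum_{r=0}^{q-1}\binom{q-1+r}{r}\sin^{2r}(k/2). \tag{3}$$
We set $N=q^{1/3}$.

Knowing $\varphi_j$ is equivalent to knowing the orthogonal projection $\Pi_j\varphi$ on the approximation space at scale $2^j$. The wavelet field $\bar\varphi_j$ lists the orthonormal coordinates of $(\Pi_{j-1}-\Pi_j)\varphi$. We write $b=2^j$, and $\kappa=\pi/b$ for the cutoff.

### C. Relaxation times

Let $\bar p_j(\cdot|\varphi_j)$ be the exact conditional law of $\bar\varphi_j$. The relaxation time $\tau_j(\varphi_j)$ of its Langevin dynamics is the inverse spectral gap. It is the smallest constant such that, for all $F$,

$$\operatorname{Var}(F\,|\,\varphi_j)\le\tau_j(\varphi_j)\,\mathbb E\big[\,|\nabla_{\bar\varphi_j}F|^2\,\big|\,\varphi_j\big]. \tag{4}$$

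The log-Sobolev constant, normalized as in Ref. [5], is at least $\tau_j/2$. The second moment of $\varphi_i$ is bounded uniformly in $L$ (App. C.2). Hence rescaling $\bar\varphi_j$ to unit variance, as in Ref. [1], can only reduce $\tau_j$ by a constant factor.

We also consider the Metropolis dynamics of Ref. [1], with time measured in sweeps. Each wavelet coefficient attempts, at rate one, a move of size at most $\delta$. Its relaxation time is again the inverse spectral gap.

## III. Slowing Down of the Fast Degrees of Freedom

**Theorem III.1.** *Fix $d,j,a,\beta$ satisfying (2). There are $c,C,n_0>0$ such that the following holds for every $L$ and every wavelet of Sec. II.B.*

*(i) If $n=\min\{N,\log L\}\ge n_0$, then*
$$\mathbb P\big(\tau_j(\varphi_j)\ge e^{cn}\big)\ge1-e^{-cn}.$$

*(ii) For every $n$ with $n_0\le n\le\min\{N,L\}$,*
$$\mathbb P\big(\tau_j(\varphi_j)\ge e^{cn}\big)\ge e^{-Cn}.$$

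*Both bounds also hold for the Metropolis dynamics, with $n_0$ depending on $\delta$.*

For Shannon wavelets, or Daubechies wavelets with $q\ge(\log L)^3$, part (i) gives $\tau_j\ge L^c$ with probability at least $1-L^{-c}$. The fast modes thus have a positive dynamic exponent. For Shannon wavelets, part (ii) shows that any Poincaré or log-Sobolev constant valid for all coarse fields is exponentially large in $L$.

The slowing down also appears in an ordinary autocorrelation function. Let $\mathcal C_j(t)$ be the covariance of a wavelet coefficient at times $0$ and $t$ under the stationary conditional Langevin dynamics, averaged over the coefficients and over $\varphi_j$.

**Corollary III.1.** *Under the same assumptions, there are $c,C,t_0>0$ such that*
$$\mathcal C_j(t)\ge t^{-C}\qquad\text{for }t_0\le t\le e^{c\min\{N,L\}}.$$

The case $\beta=0$ isolates the effect of conditioning. The sites are independent, so the direct Langevin dynamics has a bounded relaxation time. The wavelet coefficients are uncorrelated with equal variances, so their covariance has condition number one. Theorem III.1 nevertheless applies. In this case the threshold $a=0$ is exact, and the choice of wavelet matters.

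**Proposition III.1.** *Let $\beta=0$. If $a<0$, then $\tau_j\le1/(2|a|)$ for every orthogonal wavelet. For Haar wavelets and any $a$, $\tau_j$ is bounded uniformly in $L$ and $\varphi_j$.*

*Proof.* It suffices to bound the Poincaré constant of the law of $\varphi$ given $\varphi_j$. If $a<0$, this law is $2|a|$-strongly log-concave, and the Bakry–Émery criterion applies [16]. For Haar wavelets it is a product over blocks of $b^d$ sites. The energy of each block is a bounded perturbation of a strongly convex function, uniformly in the block sum. The Holley–Stroock principle and tensorization [16] conclude. ∎

## IV. Band-Limited Traps

We choose three powers of two: first $R$ large, then $K$ large depending on $R$, and then any $\ell$ large enough depending on both. We set

$$M=R^{5/4},\qquad\Lambda=K^{3/4},\qquad P=8K\ell,$$

and assume $P\le\min\{N,L\}$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,j,a,\beta$. Constants $C_R$ may also depend on $R$, and constants $C_K$ on $R$ and $K$.

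Sites are written $i=(x,y)$, where $x$ is the first coordinate and all coordinates lie in $(-L/2,L/2]$. We put $X=1+|x|/\ell$, $Y=1+|y|$, and

$$\omega(x)=X^2\Big(1+\frac{|x|}{K\ell}\Big)^{-6},\qquad\theta_i=\tfrac12X^{-7/4}Y^{-d}.$$

Note that $\sum_i\theta_i\lesssim\ell$, and that $\omega$ and $\theta$ vary by bounded factors between neighbors.

We fix a positive Schwartz function $\chi$ on $\mathbb R$ with frequencies in $[-\kappa/2,\kappa/2]$. One is obtained by convolving a nonzero, nonnegative Schwartz function having such frequencies with a Gaussian. The $L$-periodization of a function $f$ is written $f^\circ$.

### A. A slow field and a fast mode

**Lemma IV.1.** *There are a set $S$ of integers in $[-K\ell,K\ell]$, a real $L$-periodic trigonometric polynomial $H$ with frequencies $|k|\le\kappa-2/P$, and a real function $u$ on $\mathbb Z/L\mathbb Z$ with frequencies $\kappa+2/P\le|k|\le\pi$, with the following properties.*

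*(a) At all integers, $|H|+|H'|\lesssim\omega$ and $|u|\lesssim X^{-2}$.*

*(b) On $S$, we have $H=0$, $|H'|\asymp X^2$ and $H'u\asymp1$. At the other integers of $[-K\ell,K\ell]$, we have $|H|\asymp X^2$ and $u=0$.*

*(c) $S$ has at least $c\ell$ points in $[-\ell,\ell]$. It contains no three consecutive integers, and no two if $j\ge2$.*

We place $S$ and $u$ on the line $y=0$, and extend $u$ by zero. Then

$$E(tu)=At^4-Bt^2,\qquad A=\sum_xu_x^4,\qquad B=a\sum_xu_x^2+\beta\sum_xu_xu_{x+1}.$$

Adjacent pairs in $S$ are disjoint, so $|\sum u_xu_{x+1}|\le\frac12\sum u_x^2+O(\ell K^{-3})$. For $j\ge2$ only the error term is present. Condition (2) therefore gives $A\asymp B\asymp\ell$. The energy along $u$ is a double well, with minima at $\pm t_*$ and barrier $\Gamma$, where

$$t_*=\sqrt{B/2A}\asymp1,\qquad\Gamma=At_*^4\asymp\ell. \tag{5}$$

### B. The reference configuration

Define the transverse profiles

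$$\zeta(y)=\prod_r\frac{\chi^\circ(y_r)}{\chi^\circ(0)},\qquad\sigma(y)=\sum_rL^2\sin^2\frac{\pi y_r}{L}.$$

Let $\bar\omega=\omega*\chi^\circ$ on $\mathbb Z/L\mathbb Z$. Since $\bar\omega\asymp\omega$, we can fix $C_0$ with $|H|+|H'|\le C_0\bar\omega$. The external field

$$h^0(x,y)=\Lambda^3\zeta(y)\big[H(x)+C_0\,\bar\omega(x)\,\sigma(y)\big]$$

vanishes on $S$ and is large around it. Let $\varphi^*$ minimize $E-\langle h^0,\cdot\rangle$ among fields which vanish on $S$.

Write $\operatorname{ct}(x)=\frac\pi L\cot\frac{\pi x}L$. For $s\in S$, define

$$f_s(x,y)=\zeta(y)H(x)\operatorname{ct}(x-s),$$

with the value $\zeta(y)H'(s)$ at $x=s$. Since $H(s)=0$, this is a trigonometric polynomial in $x$ whose degree is at most that of $H$. We cancel the force acting on $S$ by setting

$$g_s=\frac{\partial_sE(\varphi^*)}{H'(s)},\qquad h=h^0+\sum_{s\in S}g_sf_s,\qquad U=E-\langle h,\cdot\rangle .$$

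Finally, let $e(x,y)=\zeta(y)H'(x)\,[\chi(\cdot/\ell)]^\circ(x)$. This field decays faster than any power of $X$ and $Y$, and Lemma IV.1 gives $\langle e,u\rangle\asymp\ell$.

We adapt these fields to the wavelet by projection:

$$\tilde h=\Pi_jh,\qquad\tilde f_s=\Pi_jf_s,\qquad\tilde u=u-\Pi_ju,\qquad\tilde e=\Pi_{j-1}e.$$

**Lemma IV.2.** *At every site $i$, each projected field differs from the original one by at most $\ell^{-3}\theta_i$. For band-limited filters they are equal.*

### C. Traps and bottlenecks

Let $w=\varphi-\varphi^*$ and $\lambda_i=1+|\varphi_i^*|$. We introduce

$$m=\frac{\langle\tilde e,w\rangle}{\langle\tilde e,\tilde u\rangle},\qquad Q=\sum_i\theta_i(w_i^4+\lambda_i^2w_i^2),\qquad T=\sum_{i:\,|x|\ge R\ell}u_i\,\partial_iU(\varphi).$$

The order parameter $m$ is an affine function of $(\varphi_j,\bar\varphi_j)$. The quantity $Q$ measures the distance to $\varphi^*$, and $T$ measures how much the surroundings tilt the double well.

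Let $S_R=S\cap[-R\ell,R\ell]$. For a sequence $(v_s)$, write $\operatorname{osc}(v_s)=\min_{\alpha\in\mathbb R}\|v-\alpha\|_{\ell^2(S_R)}$. Define the events

$$\mathcal A=\big\{\operatorname{osc}\langle\tilde f_s,w\rangle\le R^{-5}\sqrt\ell\big\},\qquad\mathcal G=\big\{Q\le M\ell,\ |T|\le R^{-1/4}\ell\big\}.$$

The event $\mathcal A$ depends only on $\varphi_j$. We say that $\varphi_j$ *has a trap* at the origin if $\mathcal A$ holds and $\mathbb P(\mathcal G^c|\varphi_j)\le e^{-\Gamma}$. Traps at other points of $b\mathbb Z^d$ are defined by translation.

**Proposition IV.1.** *If $\varphi_j$ has a trap at the origin, then*

$$\mathbb P(\pm m\ge t_*/2\,|\,\varphi_j)\ge e^{-\Gamma/12},\qquad\mathbb P(|m|<t_*/2\,|\,\varphi_j)\le e^{-\Gamma/3}. \tag{6}$$

### D. Probability of a trap

Having a trap is a property of the whole coarse field, and the system may be critical. The next estimate avoids any assumption on the decay of correlations, because it is uniform in the boundary values.

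Let $D$ be either the whole torus or, when $\ell\le\log L$, the slab $\{|x|<L'\}$. Here $L'$ is a power of two in $[\sqrt L/2,\sqrt L]$.

**Proposition IV.2.** *There is a function $\rho\ge0$ of $\varphi_j$ which vanishes outside $\mathcal A$, and a function $\rho^0$ of $\varphi|_D$ with $0\le\rho^0\le e^{C_K\ell}$, such that, whenever $|\varphi_i|\le\log L$ for all $i\notin D$,*

$$\rho^0\le\rho,\qquad z:=\mathbb E\big[\rho^0\,\big|\,\varphi_{D^c}\big]\ge e^{-C_K\ell},\qquad\mathbb E\big[\rho\,1_{\mathcal G^c}\,\big|\,\varphi_{D^c}\big]\le e^{-3\Gamma}z. \tag{7}$$

Theorem III.1 is deduced from these two propositions in App. C.2.

## V. Conclusions and Discussions

Frequency localization has two opposite effects in the WC-RG. It conditions the covariance of the wavelet fields, as shown in Ref. [1]. It also lengthens the range of the constraint imposed by the coarse field. When the one-site potential is a double well, this constraint can lock many sites into a single bistable mode. Under (2), no bound on conditional relaxation times can hold uniformly in both the system size and the number of vanishing moments.

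This does not contradict the simulations of Refs. [1, 5, 6]. The exponent given by the proof is very small. Our traps are sparse, and they affect the tail of the autocorrelation function rather than its initial decay. The theorem concerns relaxation times, so it does not exclude fast sampling with a small error per site.

Several questions remain open. We prove no matching upper bound, and our constants depend on $j$. The theorem gives no divergence in $L$ for a fixed compactly supported wavelet, and no information on the choice $q=4$ of Ref. [1]. It also does not cover critical points with $a\le0$.

## Appendix A: Band-Limited Fields

### 1. Proof of Lemma IV.1

*Zeros.* On the interval $[-2K\ell,6K\ell]$, of length $P$, consider the densities

$$\varrho_\pm=\frac1b+\frac1\ell\,1_{[-\ell,\ell]}\pm\frac4{K\ell}\,1_{[3K\ell,5K\ell]}.$$

Their masses $n_\pm=P/b+2\pm8$ are even integers. For each sign, cut the interval from left to right into cells of mass one, with barycenters $x_n$. Since $\varrho_\pm=1/b+O(1/\ell)$, the distance between consecutive barycenters is within $1/10$ of $b$. This also holds across the period.

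We round the barycenters with feedback. Starting from $\gamma_1=1/2$, set

$$s_n=\lfloor x_n+\gamma_n\rfloor,\qquad\gamma_{n+1}=\gamma_n-\tfrac12(s_n-x_n).$$

Then $\gamma_n/2\le\gamma_{n+1}<(1+\gamma_n)/2$, so $\gamma_n\in[0,1)$. Hence $|s_n-x_n|<1$, and all partial sums of $s_n-x_n$ are bounded by $2$.

The sequence $\gamma_n$ decreases by at most $1/2$ in one step and $3/4$ in two. Therefore

$$b-1\le s_{n+1}-s_n\le b+2,\qquad s_{n+2}-s_n\ge2b-1.$$

The choice of $\gamma_1$ also gives $s_1+P-s_{n_\pm}\ge b-1$. The $s_n$ are thus distinct modulo $P$. Both signs produce the same points in $[-K\ell,K\ell]$. We call this set $S$. It satisfies (c).

*Envelope.* Define the $P$-periodic trigonometric polynomials

$$H_\pm(z)=c_\pm\prod_n\sin\frac{\pi(z-s_n)}P .$$

Let $\mathsf d(x)$ be the distance from $x$ to $P\mathbb Z$. For real $x$, put $\psi(t)=\log|\sin(\pi(x+\mathrm i-t)/P)|$. Then

$$\psi(t)=\log\frac{1+\mathsf d(x-t)}P+O(1),\qquad|\psi'|\lesssim1,\qquad|\psi''(t)|\lesssim(1+\mathsf d(x-t))^{-2}.$$

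Taylor's formula at the barycenters gives

$$\sum_n\psi(s_n)=\int\psi\,\varrho_\pm+\sum_n(s_n-x_n)\psi'(x_n)+O(1).$$

The last sum is $O(1)$ by summation by parts. In the integral, the uniform part of $\varrho_\pm$ contributes a constant independent of $x$. The second part contributes $2\log((\ell+\mathsf d(x))/P)+O(1)$, and the third contributes $O(1)$. For suitable $c_\pm$ we obtain

$$|H_\pm(x+\mathrm i)|\asymp(1+\mathsf d(x)/\ell)^2. \tag{A1}$$

Let $x$ be an integer. Replacing $x+\mathrm i$ by $x$ divides the modulus of each nonvanishing factor by a number between $1$ and $1+C\,\mathsf d(x-s_n)^{-2}$. The product of these numbers is bounded. If a factor vanishes at $x$, its derivative has modulus $\pi/P\asymp\sinh(\pi/P)$. Thus (A1) also holds for $|H_\pm(x)|$ when $x$ is not a zero, and for $|H_\pm'(x)|$ when it is.

The modulus $|H_\pm(z)|$ increases with $|\operatorname{Im}z|$, so Cauchy's estimate gives the upper bound in (A1) for $|H'_\pm(x)|$ everywhere. We choose the signs of $c_\pm$ so that $H_+H_-\ge0$ on $[-K\ell,K\ell]$.

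*Frequencies.* The frequencies of $H_-$ are at most $\pi n_-/P=\kappa-6\pi/P$. Let $u_0$ equal $1/H_+'$ at the zeros of $H_+$ and vanish at the other integers. If $k\in(2\pi/P)\mathbb Z$ and $|k|<\pi n_+/P$, then $e^{\mathrm ikz}/H_+(z)$ is periodic and tends to zero as $\operatorname{Im}z\to\pm\infty$. Its residues over a period sum to zero. Hence $u_0$ has only frequencies $|k|\ge\kappa+10\pi/P$.

*Localization.* Let $\phi$ be the $L$-periodization of

$$\chi(x/P)\Big(\frac{\sin(\pi x/P)}{\pi x/P}\Big)^2 .$$

Its frequencies are below $3\pi/P$. We have $\phi\gtrsim1$ on $[-K\ell,K\ell]$ and $|\phi|+|\phi'|\lesssim(1+|x|/P)^{-6}$. Moreover $\phi(x)\lesssim\mathsf d(x)^2/x^2$ for $|x|\ge P/2$. Since $P$ divides $L$, the functions $H=\phi H_-$ and $u=\phi u_0$ have all the required properties. ∎

### 2. Estimates on the reference configuration

For $x\in S$, set $H^\sharp(x)=H'(x)$ and $J(x,s)=1_{x=s}$. For $x\notin S$, set $H^\sharp(x)=H(x)$ and $J(x,s)=\operatorname{ct}(x-s)$. Then $f_s=\zeta H^\sharp J(\cdot,s)$.

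The Hilbert transform on $\mathbb Z$ is bounded on $\ell^2(\mathbb Z,W)$, with a norm controlled by $\sup_I|I|^{-2}\sum_IW\sum_IW^{-1}$, where $I$ runs over intervals [17]. For $W=X^\alpha$ with $0\le\alpha<1$, this supremum is bounded uniformly in $\ell$. In our range $\operatorname{ct}(x-s)=1/(x-s)+O(1/L)$, and Cauchy–Schwarz bounds the $O(1/L)$ part by the same supremum. Thus, for any sequence $v$ on $S$,

$$\sum_xX^\alpha(Jv)(x)^2\lesssim\sum_{x\in S}X^\alpha v_x^2,\qquad\alpha\in\{0,\tfrac{11}{12}\}. \tag{A2}$$

Let $\Psi=\Lambda\omega^{1/3}Y^{-d}$, so that $|h^0|\lesssim\Psi^3$. At sites $i\notin S$, the minimizer satisfies

$$4(\varphi_i^*)^3=h_i^0+2a\varphi_i^*+\beta\sum_{i'\sim i}\varphi_{i'}^* .$$

Evaluating this equation where $|\varphi^*|/(1+\Psi)$ is maximal gives $|\varphi^*|\lesssim1+\Psi$. In particular $|\varphi^*|\le C_K$.

It follows that $|h_i^0|\lesssim\Psi^2\lambda_i$. This is immediate when $\Psi\le1$, and comes from the same equation when $\Psi>1$. Since $\sigma(y)\ge4$ for $y\ne0$, we also have $\Lambda^3\zeta|H^\sharp|\le|h_i^0|$ at all sites $i\notin S$. Therefore

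$$\zeta(y)|H^\sharp(x)|\lesssim\Lambda^{-1}\omega^{2/3}Y^{-2d}\lambda_i\qquad(i\notin S). \tag{A3}$$

With Lemma IV.1(b), this shows that the sites near $S_R$ are stiff:

$$\lambda_i\ge\Lambda/C_R\qquad\text{if }i\notin S,\ |x|\le2R\ell,\ |y|\le R. \tag{A4}$$

The product $u\varphi^*$ vanishes for $|x|\le K\ell$, so

$$\sum u^2(\varphi^*)^2\lesssim\Lambda^2\sum_{|x|>K\ell}X^{-8/3}\lesssim K^{-1/6}\ell. \tag{A5}$$

The residual force $r=\nabla U(\varphi^*)$ vanishes on $S$ and equals $-\zeta H^\sharp Jg$ elsewhere. Since $|g|\lesssim\Lambda X^{-4/3}$, Eqs. (A3) and (A2) give

$$\sum_i\frac{\theta_ir_i^2}{\lambda_i^2}\lesssim\Lambda^{-2}\sum_xX^{11/12}(Jg)^2\lesssim\sum_xX^{-7/4}\lesssim\ell. \tag{A6}$$

Similarly, $|h|\le C_KX^{-2}Y^{-2d}(1+|Jg|)$ gives

$$\sum_ih_i^2/\theta_i\le C_K\ell. \tag{A7}$$

Finally, since $\varphi^*$ and $r$ both vanish on $S$,

$$\partial_sU(\varphi)=\partial_sE(w)\qquad(s\in S). \tag{A8}$$

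### 3. Proof of Lemma IV.2

Let $\varepsilon$ be the supremum of $\mu$ on $\pi/2+2/P\le|k|\le\pi$. It vanishes for band-limited filters. For Daubechies filters, (3) is the probability of at least $q$ successes in $2q-1$ trials with success probability $\cos^2(k/2)$. Hoeffding's inequality and $P\le q^{1/3}$ give $\varepsilon\le e^{-q/P^2}\le\exp(-q^{1/3})$.

The projection by $\Pi_j$ of a normalized plane wave has squared norm $\prod_{r\le d}\prod_{0\le p<j}\mu(2^pk_r)$. If $|k|_\infty\le\kappa-2/P$, every factor is at least $1-\varepsilon$. If $|k_1|\ge\kappa+2/P$, the first $p$ with $2^p|k_1|\ge\pi/2+2/P$ gives a factor of at most $\varepsilon$.

The first case applies to $h$ and $f_s$, and also to $e$ with $j-1$ in place of $j$. The second case applies to $u$. The projector only couples wave-vectors within classes of size $b^d$. Hence $\|\tilde f-f\|_2\lesssim\varepsilon^{1/2}\|f\|_2$ for each of the four fields $f$. This settles the band-limited case.

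All four fields are bounded by $\ell^4(1+|x|)^{-2}Y^{-2d}$. A Daubechies projector has entries bounded by one and range $O(q)$, so $\tilde f-f$ obeys the same bound up to a factor $q^C$. Interpolating between the two estimates with weights $1/8$ and $7/8$ gives

$$|\tilde f-f|\lesssim q^C\ell^4\varepsilon^{1/16}\,\theta .$$

Since $q\ge\ell^3$, this is below $\ell^{-3}\theta$ for large $\ell$. ∎

## Appendix B: The Energy Barrier

### 1. Rigidity

We first show that the coarse field determines $H'(s)w_s$ on $S_R$, up to a common constant:

$$\operatorname{osc}\big(\langle\tilde f_s,w\rangle-H'(s)w_s\big)\le C_RK^{-1/24}\sqrt\ell\qquad\text{if }Q\le M\ell. \tag{B1}$$

By Lemma IV.2 we may replace $\tilde f_s$ by $f_s$. Then

$$\langle f_s,w\rangle-H'(s)w_s=\sum_xJ(x,s)v(x),\qquad v(x)=H^\sharp(x)\sum_{y:\,(x,y)\notin S}\zeta(y)\,w(x,y).$$

Equation (A3) and Cauchy–Schwarz in $y$ give

$$\sum_xX^{-7/4}\omega^{-4/3}v(x)^2\lesssim\Lambda^{-2}Q.$$

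By the adjoint of (A2) with $\alpha=0$, the terms with $|x|\le2R\ell$ contribute at most $C_R\Lambda^{-1}\sqrt\ell$ in $\ell^2(S_R)$.

For $|x|>2R\ell$, the kernel $J(x,s)$ varies by $O(R\ell/x^2)$ as $s$ runs over $S_R$. The sum of the remaining terms therefore varies by at most

$$\frac{CR}\ell\sum_xX^{-2}|v(x)|\lesssim\frac{R\sqrt Q}{\ell\Lambda}\Big(\sum_xX^{-9/4}\omega^{4/3}\Big)^{1/2}\le C_R\frac{K^{17/24}}\Lambda=C_RK^{-1/24}.$$

Since $|S_R|\lesssim R\ell$, this proves (B1).

The fields $f_s$ and $u$ have disjoint frequencies, so $\langle f_s,u\rangle=0$. This reads

$$H'(s)u_s=-\sum_{|x|>K\ell}H(x)u_x\operatorname{ct}(x-s).$$

Since $|Hu|\lesssim1$, the same bound on the kernel gives

$$H'(s)u_s=c_*+O(R/K)\qquad(s\in S_R), \tag{B2}$$

where $c_*\asymp1$ by Lemma IV.1(b).

We shall also use the following consequence of Cauchy–Schwarz. For any field $\xi$ with $\sum\theta\xi^4\lesssim M\ell$,

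$$\sum_{|x|\ge R\ell}u^2\xi^2\lesssim(M\ell)^{1/2}\Big(\sum_{|x|\ge R\ell}X^{-25/4}\Big)^{1/2}\lesssim R^{-2}\ell. \tag{B3}$$

### 2. Proof of Proposition IV.1

*The field is close to a line.* Let $\varphi\in\mathcal A\cap\mathcal G$. By (B1), there is $\alpha$ with $\|H'w-\alpha\|_{\ell^2(S_R)}\le2R^{-5}\sqrt\ell$. Restricting to $|s|\le\ell$, where $\sum w_s^4\lesssim M\ell$, shows that $|\alpha|\lesssim M^{1/4}$.

Put $m_0=\alpha/c_*$ and $\mathcal B=\{|x|\le R\ell,\ |y|\le R\}$. Using (B2) on $S_R$ and (A4) on the rest of $\mathcal B$, we get

$$\|w-m_0u\|_{\ell^2(\mathcal B)}\lesssim R^{-5}\sqrt\ell .$$

We have $\|e\|_2\lesssim\sqrt\ell$, and $|e|\lesssim R^{-10}\theta$ outside $\mathcal B$. Also $\sum\theta|w-m_0u|\lesssim M^{1/4}\ell$. Hence $|\langle e,w-m_0u\rangle|\lesssim R^{-5}\ell$, and Lemma IV.2 gives $|m-m_0|\lesssim R^{-5}$. For $\xi=w-mu$ we conclude that

$$|m|\lesssim R^{5/16},\qquad\|\xi\|_{\ell^2(\mathcal B)}\lesssim R^{-5}\sqrt\ell,\qquad\sum\theta\xi^4\lesssim M\ell. \tag{B4}$$

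*The energy along the line.* Let $\eta=\varphi-mu=\varphi^*+\xi$. We expand

$$E(\eta+tu)=E(\eta)+E(tu)+c_1t+c_2t^2+c_3t^3,$$

where $c_2=6\sum u^2\eta^2$ and $c_3=4\sum u^3\eta$. Equations (A5), (B3) and (B4) give $c_2\lesssim R^{-2}\ell$. Cauchy–Schwarz then gives $|c_3|\lesssim R^{-1}\ell$.

To bound $c_1$, we differentiate at $t=m$. Using $\langle h,u\rangle=0$ and (A8),

$$c_1+2c_2m+3c_3m^2=T+\sum_{s\in S,\ |s|<R\ell}u_s\big[\partial_sE(w)-\partial_sE(mu)\big]-\sum_{|x|\ge R\ell}u_i\,\partial_iE(mu).$$

Since $u^2\lesssim\theta$, the first sum is at most

$$C\|\xi\|_{\ell^2(\mathcal B)}\Big(\sum u^2(1+w^4+m^4u^4)\Big)^{1/2}\lesssim R^{-5}M^{1/2}\ell .$$

The second sum is $O\big((|m|^3R^{-7}+|m|R^{-3})\ell\big)$. Moreover $|c_2m|+|c_3|m^2\lesssim R^{-3/8}\ell$. Thus $|c_1|\lesssim R^{-1/4}\ell$.

By Lemma IV.2, the polynomials $E(\varphi+(t-m)\tilde u)$ and $E(\eta+tu)$ have coefficients which differ by at most $C_R\ell^{-3}\sum\theta(1+|\varphi|^3)\le1$. Let $V(t)=A(t^2-t_*^2)^2$, and note that $\ell(1+t^4)\lesssim\Gamma+V(t)$. For $R$ large, there is therefore a constant $E_*$ such that

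$$\big|E(\varphi+(t-m)\tilde u)-E_*-V(t)\big|\le\frac{\Gamma+V(t)}{100}\qquad\text{for all }t\in\mathbb R. \tag{B5}$$

*The bottleneck.* Given $\varphi_j$, the field $\varphi$ has a density proportional to $e^{-E}$ on an affine space which contains the direction $\tilde u$. We disintegrate this law along lines parallel to $\tilde u$. The parameter $t$ in (B5) is the value of $m$ along the line, so (B5) is a property of the line. If $\varphi_j$ has a trap, the lines with this property have total probability at least $1-e^{-\Gamma}$.

On such a line, consider the measure $e^{E_*-E}dt$.

- Its total mass is at most $Ce^{\Gamma/100}$.
- Each interval $|t\mp t_*|\le\ell^{-1/2}$ has mass at least $c\ell^{-1/2}e^{-\Gamma/100}$.
- On $|t|<t_*/2$ we have $V\ge9\Gamma/16$, so this interval has mass at most $Ce^{-0.54\Gamma}$.

Normalizing and averaging over the lines gives (6) for large $\ell$. ∎

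## Appendix C: Traps in a Typical Coarse Field

### 1. Proof of Proposition IV.2

Fix values outside $D$ which are bounded by $\log L$. Let $\nu$ be the law on $\mathbb R^D$ with density proportional to $e^{-U}$. Let $Q_D$ be the part of $Q$ indexed by $D$.

In the slab case, the sums of $\theta$, $|u|$ and $|h|$ over $D^c$ are at most $(\log L)^CL^{-3/8}$. Hence $Q-Q_D\le1$ and $\sum_{D^c}|h\varphi|\le1$. If $Q\le M\ell$, the terms of $T$ indexed by $D^c$ also sum to at most one in absolute value. For the terms which involve a neighbor $i'\in D$, this uses $|u_iw_{i'}|\lesssim\theta_{i'}^{3/4}Q^{1/4}$.

*Bound on $Q$.* Let $\Theta$ be the map which replaces $w_i$ by $(1-\theta_i)w_i$ for $i\in D$. Along the segment from $\Theta\varphi$ to $\varphi$, the deviation $v_i$ from $\varphi_i^*$ lies between $w_i/2$ and $w_i$. The inequality $3p^2+3pv+v^2\ge(p^2+v^2)/6$ gives

$$4w_i\big[(\varphi_i^*+v_i)^3-(\varphi_i^*)^3\big]\ge\tfrac1{12}\big[w_i^4+(\varphi_i^*)^2w_i^2\big].$$

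Integrating $\nabla U$ along the segment yields

$$U(\varphi)-U(\Theta\varphi)\ge\frac{Q_D}{24}-\sum\theta|r||w|-C\sum\theta w^2\ge\frac Q{48}-C\ell.$$

Indeed, both subtracted sums are $O(\sqrt{\ell Q})$, by (A6) and Cauchy–Schwarz. A change of variables shows that the exponential of the left-hand side has $\nu$-mean $\prod_D(1-\theta_i)^{-1}\le e^{C\ell}$. Therefore

$$\nu(e^{Q/48})\le e^{C\ell},\qquad\nu(Q>M\ell/2)\le e^{-cM\ell}. \tag{C1}$$

*Bound on $T$.* Now let $v=\pm R^{3/2}u$ on $D\cap\{|x|\ge R\ell\}$, and $v=0$ elsewhere. We have

$$U(\varphi)-U(\varphi-v)=\langle\nabla U(\varphi),v\rangle-6\sum v^2\varphi^2+4\sum v^3\varphi-E(v).$$

If $Q\le M\ell$, the last three terms are $O(R\ell)$, by (A5), (B3) and $\sum(v^2+v^4)\lesssim\ell$. If also $\pm T>R^{-1/4}\ell$, the right-hand side is therefore at least $M\ell/2$. The exponential of the left-hand side has $\nu$-mean one. Together with (C1), this gives

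$$\nu(\mathcal G^c)\le e^{-cM\ell}. \tag{C2}$$

*Cost of pinning.* Define

$$\mathcal A_0=\big\{Q_D\le M\ell/2,\ \ |w_s|\le R^{-8}\text{ for all }s\in S_R\big\}.$$

On this event $\|H'w\|_{\ell^2(S_R)}\lesssim R^{-11/2}\sqrt\ell$, so (B1) gives $\mathcal A_0\subset\mathcal A$.

Let $\partial S_R$ be the set of sites outside $S_R$ which are adjacent to it. If $Q\le M\ell$, then $\sum_{\partial S_R}w^2\le\ell$. Indeed, sites outside $S$ contribute at most $C_R\Lambda^{-2}\ell$ by (A4), and at most two sites of $S$ contribute $C_R\sqrt\ell$ each. This inequality thus has $\nu$-probability at least $1/2$.

Condition on values outside $S_R$ which satisfy it. By (A8), the conditional energy of $(w_s)_{s\in S_R}$ consists of the terms of $E(w)$ which involve $S_R$. It is at least $\sum_{S_R}w_s^2-CR\ell$ everywhere, and at most $CR\ell$ on the cube $|w_s|\le R^{-8}$. The cube has volume at least $e^{-C\ell R\log R}$. Since $M\gg R\log R$, the second bound in (C1) is negligible in comparison, and

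$$\nu(\mathcal A_0)\ge e^{-C\ell R\log R}. \tag{C3}$$

*The weights.* We set

$$\rho=e^{\langle\tilde h,\varphi\rangle}1_{\mathcal A},\qquad\rho^0=e^{\langle h1_D,\varphi\rangle-3}\,1_{\mathcal A_0}.$$

Lemma IV.2 gives $|\langle\tilde h-h1_D,\varphi\rangle|\le2+Q/\ell^2$, so $\rho^0\le\rho$. Equation (A7) gives $|\langle h1_D,\varphi\rangle|\le C_K\ell+Q_D/48$, so $\rho^0\le e^{C_K\ell}$.

Let $Z=\mathbb E[e^{\langle h1_D,\varphi\rangle}|\varphi_{D^c}]$. Then $1/Z=\nu(e^{-\langle h1_D,\varphi\rangle})\le e^{C_K\ell}$ by (C1). Hence $z=e^{-3}Z\,\nu(\mathcal A_0)\ge e^{-C_K\ell}$.

Finally, Cauchy–Schwarz, Jensen's inequality and (C1) give

$$\mathbb E[\rho1_{\mathcal G^c}|\varphi_{D^c}]\le e^2Z\,\nu\big(e^{Q/\ell^2}1_{\mathcal G^c}\big)\le CZ\,\nu(\mathcal G^c)^{1/2}.$$

By (C2) and (C3), this is at most $Cz\exp(-cM\ell+C\ell R\log R)$. The constants in (5) do not depend on $R$, so the bound is below $e^{-3\Gamma}z$ for $R$ large. ∎

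### 2. Proof of Theorem III.1

We now fix $R$ and $K$.

*A trap implies slow relaxation.* Let $\hat m=4m/t_*$, and let $F$ be $\hat m$ truncated to $[-1,1]$. For fixed $\varphi_j$, these are functions of $\bar\varphi_j$, and $|\nabla\hat m|\lesssim\ell^{-1/2}$. Let $p_\pm$ be the two side probabilities in (6). Since $p_++p_-\ge1/2$,

$$\operatorname{Var}(F|\varphi_j)\ge4p_+p_-\ge e^{-\Gamma/12},\qquad\mathbb E\big[|\nabla F|^2\big|\varphi_j\big]\le e^{-\Gamma/3}. \tag{C4}$$

Hence $\tau_j\ge e^{\Gamma/4}$.

For large $\ell$, a Metropolis move changes $m$ by less than $t_*/4$. It can thus change $F$ only if it starts in $\{|m|<t_*/2\}$. The Metropolis Dirichlet form of $F$ is at most $\delta^2|\nabla\hat m|^2e^{-\Gamma/3}$, and the same lower bound follows.

*Proof of (ii).* Take the largest power of two $\ell$ with $8K\ell\le n$, and let $D$ be the torus. Let $\mathcal T$ be the event that $\varphi_j$ has a trap at the origin. On $\mathcal A\setminus\mathcal T$ we have $\mathbb P(\mathcal G^c|\varphi_j)>e^{-\Gamma}$. Since $\rho$ is a function of $\varphi_j$, Eq. (7) gives

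$$\mathbb E[\rho^01_{\mathcal T^c}]\le\mathbb E[\rho1_{\mathcal T^c}]\le e^\Gamma\,\mathbb E[\rho1_{\mathcal G^c}]\le z/2.$$

Consequently

$$\mathbb P(\mathcal T)\ge\tfrac12e^{-2C_K\ell}, \tag{C5}$$

which proves (ii).

*Proof of (i).* Take the largest power of two $\ell\le\epsilon n$, where $\epsilon\le1/(8K)$ is a small constant. Let $\Omega=\{\max_i|\varphi_i|\le\log L\}$.

The contraction argument for (C1) also applies with $h=\varphi^*=0$ and the summable weights $\frac12\,2^{-|i-i_0|_1}$. It gives $\mathbb E\exp(\varphi_{i_0}^4/96)\le C$. Thus $\mathbb P(\Omega^c)\le1/L$ for large $L$.

Translate the slab along the first axis by multiples of $2L'$. We obtain at least $\sqrt L/2$ disjoint slabs $D_k$, separated by walls. The translations commute with $\Pi_j$ and $\Pi_{j-1}$, and we write $\rho_k,\rho_k^0,z_k,\mathcal G_k$ for the translated objects.

Given the wall values, the $\rho^0_k$ are independent with means $z_k$, which depend only on these values. If the wall values are bounded by $\log L$, Chebyshev's inequality and (7) give

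$$\mathbb P\Big(\sum_k\rho_k^0<\tfrac12\sum_kz_k\ \Big|\ \text{walls}\Big)\le\frac{4e^{C_K\ell}}{\sum_kz_k}\le\frac{8e^{2C_K\ell}}{\sqrt L}.$$

For $\epsilon$ small, the event $\Omega\cap\{\sum\rho_k\ge\frac12\sum z_k\}$ therefore has probability at least $1-e^{-3\Gamma}$.

Consider the ratio

$$\mathcal R=\frac{\sum_k\rho_k1_{\mathcal G_k^c}}{\sum_k\rho_k},$$

set to one if the denominator vanishes. Let $\Omega_k$ be the event that $|\varphi_i|\le\log L$ outside $D_k$. Both $\Omega_k$ and $\sum_lz_l$ are determined by the field outside $D_k$. Conditioning on it and using (7),

$$\mathbb E\,\mathcal R\le e^{-3\Gamma}+2\sum_k\mathbb E\Big[1_{\Omega_k}\frac{\rho_k1_{\mathcal G_k^c}}{\sum_lz_l}\Big]\le3e^{-3\Gamma}.$$

With probability at least $1-3e^{-2\Gamma}$, we thus have $\mathbb E[\mathcal R|\varphi_j]\le e^{-\Gamma}$. The $\rho_k$ are functions of $\varphi_j$, so on this event the denominator is positive and $\mathbb E[\mathcal R|\varphi_j]$ is a weighted average of the $\mathbb P(\mathcal G_k^c|\varphi_j)$. Some $k$ with $\rho_k>0$ then satisfies $\mathbb P(\mathcal G^c_k|\varphi_j)\le e^{-\Gamma}$. This is a trap. Since $\Gamma\ge cn$, part (i) follows. ∎

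### 3. Proof of Corollary III.1

Suppose that $\varphi_j$ has a trap at the origin. Let $\mathsf P_t$ be the conditional Langevin semigroup and $\mathcal E$ its Dirichlet form. Truncation is monotone and $1$-Lipschitz, so (C4) gives $\operatorname{Cov}(\hat m,F)\ge\operatorname{Var}F\ge e^{-\Gamma/12}$. Moreover,

$$\Big|\frac d{dt}\operatorname{Cov}(\mathsf P_t\hat m,F)\Big|\le\mathcal E(\hat m)^{1/2}\mathcal E(F)^{1/2}\le e^{-\Gamma/6}.$$

Since $\operatorname{Var}F\le1$, we get $\operatorname{Var}(\mathsf P_{t/2}\hat m)\ge\frac14e^{-\Gamma/6}$ for $t\le e^{\Gamma/12}$.

Let $\Sigma_t$ be the conditional covariance matrix of $\bar\varphi_j$ between times $0$ and $t$, averaged over $\varphi_j$. By reversibility it is positive semidefinite, and for $v=\nabla\hat m$ we have $v^T\Sigma_tv=\mathbb E\operatorname{Var}(\mathsf P_{t/2}\hat m)$. By (C5), this is at least $e^{-C_K\ell}$.

The same holds for the $(L/b)^d$ translates $v_k$ of $v$. The field $\tilde e/\langle\tilde e,\tilde u\rangle$ has a bounded $\ell^1$ norm, so Young's inequality gives $\sum_kv_kv_k^T\le C\,\mathrm{Id}$. Hence

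$$\operatorname{Tr}\Sigma_t\gtrsim L^de^{-C_K\ell}\qquad\text{for }t\le e^{\Gamma/12}.$$

Now $\mathcal C_j(t)$ is $\operatorname{Tr}\Sigma_t$ divided by the number of coefficients. Choose a power of two $\ell\asymp\log t$ for which $\Gamma\ge12\log t$. The condition $8K\ell\le\min\{N,L\}$ holds in the stated range of $t$, and the corollary follows. ∎

## References

[1] T. Marchand, M. Ozawa, G. Biroli and S. Mallat, *Wavelet conditional renormalization group*, arXiv:2207.04941 (2022).

[2] K. G. Wilson, *Renormalization group and critical phenomena. II*, Phys. Rev. B **4**, 3184 (1971).

[3] P. C. Hohenberg and B. I. Halperin, *Theory of dynamic critical phenomena*, Rev. Mod. Phys. **49**, 435 (1977).

[4] F. Guth, E. Lempereur, J. Bruna and S. Mallat, *Conditionally strongly log-concave generative models*, ICML (2023), arXiv:2306.00181.

[5] E. Lempereur and S. Mallat, *Hierarchic flows to estimate and sample high-dimensional probabilities*, arXiv:2405.03468 (2024).

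[6] G. Bandini, G. Biroli, P. Charbonneau and A. Gambassi, *Overcoming critical slowing down in frustrated spin systems by learned multiscale sampling*, arXiv:2608.31114 (2026).

[7] R. B. Griffiths and P. A. Pearce, *Position-space renormalization-group transformations: some proofs and some problems*, Phys. Rev. Lett. **41**, 917 (1978).

[8] A. C. D. van Enter, R. Fernández and A. D. Sokal, *Regularity properties and pathologies of position-space renormalization-group transformations*, J. Stat. Phys. **72**, 879 (1993).

[9] A. C. D. van Enter and R. Fernández, *Problems with the definition of renormalized Hamiltonians for momentum-space renormalization transformations*, arXiv:cond-mat/9809036 (1998).

[10] D. Dhar, M. Randeria and J. P. Sethna, *Griffiths singularities in the dynamics of disordered Ising models*, Europhys. Lett. **5**, 485 (1988).

[11] F. Cesi, C. Maes and F. Martinelli, *Relaxation of disordered magnets in the Griffiths' regime*, Commun. Math. Phys. **188**, 135 (1997).

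[12] T. Vojta, *Rare region effects at classical, quantum and nonequilibrium phase transitions*, J. Phys. A **39**, R143 (2006).

[13] B. Ya. Levin, *Lectures on Entire Functions* (American Mathematical Society, 1996).

[14] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data*, Ann. Math. **158**, 679 (2003).

[15] I. Daubechies, *Ten Lectures on Wavelets* (SIAM, 1992).

[16] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[17] R. Hunt, B. Muckenhoupt and R. Wheeden, *Weighted norm inequalities for the conjugate function and Hilbert transform*, Trans. Amer. Math. Soc. **176**, 227 (1973).
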